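# Optimal Hardness of Data Partitioning for Distributed Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed coordinate descent begins by dividing the features among $c$ nodes. The quality of the division is measured by the partition-induced norm $\sigma'\in[1,c]$ and by the block Jacobi condition number. We prove that, unless P = NP, efficient algorithms can guarantee essentially nothing beyond the trivial bounds, even when a nearly perfect partition exists. For every fixed $c\ge2$ it is NP-hard to distinguish two kinds of sparse data. On the first, some balanced partition brings both measures within $\epsilon$ of 1. On the second, every roughly balanced partition has $\sigma'\ge c-\epsilon$ and improves the condition number by a factor of at most 40. An arbitrarily large gap in the condition number persists if each node may store 99% of the features.

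## 1 Introduction

When a data matrix does not fit on one computer, its columns must be assigned to the nodes of a cluster. In their analysis of Hydra, Richtárik and Takáč (2013) captured the effect of this assignment by a number $\sigma'$. It equals 1 if the column spaces of the $c$ nodes are orthogonal, and approaches $c$ if they nearly share a direction. The same number sets the safe damping of methods that solve local subproblems, such as CoCoA$^+$ (Ma et al., 2015). On least squares, the rate with exact local solves is determined by a companion quantity, the block Jacobi condition number $\kappa$.

Richtárik and Takáč recommended partitions with small $\sigma'$, remarked that these may be difficult to find, and suggested a sparsity-based proxy. Heuristics for related objectives exist in machine learning (Scherrer et al., 2012) and numerical linear algebra (Vecharynski et al., 2014). For cut objectives, a little imbalance permits polylogarithmic approximation (Andreev and Räcke, 2006; Krauthgamer et al., 2009). To our knowledge, the approximability of $\sigma'$ and $\kappa$ themselves has remained open.

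**Results.** Suppose the data admit a balanced partition on which one round of independent local solves multiplies the error by at most $\epsilon$. Under this promise, each of the following tasks is NP-hard, already for two nodes and for matrices with $O(1)$ nonzeros per row and column.

1. Find a roughly balanced partition with $\sigma'<c-\epsilon$. Every partition has $\sigma'\le c$.
2. Find a roughly balanced partition on which some block diagonal preconditioner beats the identity by a factor of more than 40.
3. Find *overlapping* sets, each omitting a fixed fraction of the features, whose condition number is below a prescribed constant. Any fixed number of sets may be used.

**The main insight.** A partition is nearly orthogonal exactly when changing the signs of whole blocks nearly preserves the quadratic form. A short product of such sign changes nearly preserves it too, so one cannot simply allow some local patterns and forbid all others. We instead grade vectors by a polynomial degree and charge $(1+\epsilon)^j$ for degree $j$. A satisfying assignment of a formula yields sign changes that raise the degree by one, and are therefore almost free. If the formula is far from satisfiable, cheap vectors behave like analytic functions: vanishing on a substantial set forces them to be small at a distinguished point. This unique continuation property defeats all nodes at once, whatever their overlap.

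**Outline.** Section 2 defines the objectives. The reduction is described in Section 3 and analyzed in Section 4, which ends with the main theorems. Section 5 interprets them and compares them with earlier work, and Section 6 gives an extension. Four auxiliary proofs are in the appendix.

## 2 The problem

Consider the loss $L(x)=\frac12\|Ax-b\|^2$ on $\mathbb R^d$, with $M=A^TA$ positive definite and minimizer $x_*$. Write $\|x\|_M^2=x^TMx$, and let $\operatorname{cond}(\cdot)$ be the ratio of the extreme eigenvalues.

**Layouts.** A *layout* is a list of sets $S_1,\dots,S_N\subseteq[d]$, where node $l$ stores the columns in $S_l$. A partition $\mathcal P_1,\dots,\mathcal P_c$ is *balanced* if each set has size $d/c$. Let $I_S$ be the diagonal 0/1 matrix of $S$, and $T_S$ the $M$-orthogonal projection onto the vectors supported in $S$. Minimizing $L$ over the coordinates in $S$ multiplies the error $x-x_*$ by $I-T_S$.

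**Quality of a layout.** Define
$$\sigma'=\lambda_{\max}\Big(\sum_lT_{S_l}\Big),\qquad \mu'=\lambda_{\min}\Big(\sum_lT_{S_l}\Big),\qquad \kappa=\sigma'/\mu'. \tag{1}$$
For a partition, $\sum_lT_{\mathcal P_l}=B^{-1}M$, where $B$ is the block diagonal part of $M$. Hence $\sigma'$ is the quantity used in Hydra. An optimally damped round of parallel local solves has worst-case contraction factor $(\kappa-1)/(\kappa+1)$.

To cover other local solvers, let $\kappa^\circ$ be the infimum of $\operatorname{cond}(HM)$ over $H=\sum_lH_l$, where $H_l\succeq0$ vanishes outside $S_l\times S_l$.

*Example.* For a partition into two sets, $\sigma'=1+\rho$ and $\mu'=1-\rho$, where $\rho$ is the cosine of the smallest angle between the two column spaces.

**Lemma 1.**

(i) *A layout covering $[d]$ satisfies $1\le\sigma'\le N$ and $1/\mu'\le\kappa^\circ\le\min\{\kappa,\operatorname{cond}(M)\}$.*

(ii) *Suppose $WMW\preceq\lambda M$ for every diagonal sign matrix $W$ that is constant on the sets of a partition. Then $1/\lambda\le\mu'\le\sigma'\le\lambda$, both for $M$ and for $M^{-1}$.*

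(iii) *Suppose $S$ is a union of sets of a partition and $\|I_Sx\|_M^2\ge\theta\|x\|_M^2$ for some $x\ne0$. Then $\kappa^\circ\ge\theta$, both for $M$ and for $M^{-1}$.*

(iv) *Suppose a linear functional $a$ has norm at least 1 with respect to $\|\cdot\|_M$, and $a(x)^2\le\gamma\|x\|_M^2$ whenever $x$ is supported in one of $S_1,\dots,S_N$. Then $\mu'\le N\gamma$. If the complements of the $S_l$ form a partition, that partition has $\sigma'\ge N(1-\gamma)$ for $M^{-1}$.*

## 3 The reduction

Fix integers $c,N\ge2$ and $k\ge1$, a rational $\delta\in(0,1/18]$, and a tolerance $\eta\in(0,10^{-4}]$. We take $r$ large in terms of these, and then $R$ large in terms of $r$. A quantity is called constant if it depends only on these parameters.

**Step 1: the game.** Consider 3-CNF formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from *far* ones, in which every assignment violates an $\epsilon_0$ fraction of the clauses (Feige, 1998).

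A *long question* $v$ is an $R$-tuple of clauses. A *mask* $e$ selects $r$ of the $R$ positions and one of the three literals in each. The *short question* $u=u(v,e)$ replaces each selected clause by the selected variable. We draw $v$ and $e$ uniformly and independently, which makes $u$ uniform.

An element of $\mathcal L=\mathbb F_2^{3R}$ assigns values to the variable occurrences in $v$. Let $\mathcal L_v\subset\mathcal L$ consist of those satisfying all $R$ clauses. Let $\pi_e:\mathcal L\to\mathcal L'=\mathbb F_2^{3R-2r}$ delete the $2r$ bits dropped by $e$. A labeling chooses $\ell_v\in\mathcal L_v$ and $\ell_u\in\mathcal L'$, and its *value* is $\mathbf{Prob}(\pi_e\ell_v=\ell_u)$.

A satisfiable formula has a labeling of value 1. For a far formula,
$$\text{every labeling has value at most }\alpha^r, \tag{2}$$
where $\alpha<1$ is absolute. Indeed, conditioning on the selected positions and the unselected clauses leaves the $r$-fold repeated clause–variable game, and the parallel repetition theorem applies (Raz, 1998).

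**Step 2: tables.** Let $X_v=[c]^{\mathcal L_v}$ and $X_u=[c]^{\mathcal L'}$. Their elements are *tables*, and $o$ denotes the all-ones table. A function of a table is a *polynomial of degree at most $j$* if it is a sum of functions of at most $j$ entries each. A function $P$ on $X_v$ induces the function $P^e(t)=P(t\circ\pi_e)$ on $X_{u(v,e)}$.

Under the distribution $D_p$, the entries are independent, equal to 1 with probability $1-p$, and otherwise uniform on $\{2,\dots,c\}$. Write $\mathbf E_p$ for its expectation. If $P$ has degree at most $j$, then $\mathbf E_pP$ is a polynomial in $p$ of degree at most $j$, with value $P(o)$ at $p=0$.

Let $\mathcal I=[1-\frac3{2c},1-\frac1{2c}]$, let $\operatorname{av}$ denote the average over $p\in\mathcal I$, and put $\bar D=\operatorname{av}D_p$. For $p\in\mathcal I$, each value of an entry has probability at least $1/(2c)$. Under $\bar D$, each entry is uniform on $[c]$.

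**Step 3: sites.** A *site* is a pair $(v,t)$ with $t\in X_v$, or $(u,t)$ with $t\in X_u$. The sites carry the probability weights
$$w(v,t)=\tfrac\delta2\,\mathbf{Prob}(v)/|X_v|,\qquad w(u,t)=(1-\tfrac\delta2)\,\mathbf{Prob}(u)\,\bar D(t).$$
All ratios of weights are rational constants.

**Step 4: cells.** The *star* $Y_v$ has one *slot* for each $t\in X_v$, lying over the site $(v,t)$. It also has one slot for each pair $(e,t)$ with $t\in X_{u(v,e)}$, lying over $(u(v,e),t)$. A polynomial $P$ on $X_v$ extends to $Y_v$ by $P(e,t)=P^e(t)$.

On the long questions, fix a connected regular graph of constant degree in which any two sets of density at least $\delta/16$ are joined by an edge. A power of an explicit expander will do (Hoory et al., 2006). For a walk $(v_1,\dots,v_N)$, let $Y$ be the disjoint union of its $N$ stars. Let $V_j\subseteq\mathbb R^Y$ consist of the functions that extend polynomials $P_1,\dots,P_N$ of degree at most $j$, one per star, with
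$$P_1(o)=\dots=P_N(o). \tag{3}$$

Choose a finite family $\mathcal N$ of strictly positive probability measures on $Y$ such that every probability measure on $Y$ is at most $2\nu$ for some $\nu\in\mathcal N$. By compactness, $\mathcal N$ can be chosen from any dense set of measures. We require the vector $(\sqrt{\nu(y)/w(q_y)})_y$ to be proportional to a rational vector, where $q_y$ is the site under $y$.

A *cell* $g$ consists of a walk, a measure $\nu\in\mathcal N$, and a copy number between 1 and $\lceil2N|Y|/\eta^2\rceil$.

**Step 5: coordinates.** At most a constant number $n_0$ of pairs (cell, slot) lie over any site. Give each site $q$ a group $G_q$ of $w(q)d$ coordinates, made of constantly many copies of the cube $\{\pm1\}^{n_0}$. Assign distinct coordinate functions $\zeta_{g,y}$ of this cube to the pairs $(g,y)$ over $q$.

From now on, $\mathbb R^d$ has the inner product $\langle x,x'\rangle=x^Tx'/d$, and $\|x\|_M^2=\langle x,Mx\rangle$. This scaling does not affect Section 2. The vectors
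$$b_{g,y}=w(q_y)^{-1/2}\,1_{G_{q_y}}\zeta_{g,y}$$
are orthonormal. Let $\Pi$ be the orthogonal projection onto their span. The maps
$$\iota_gF=\sum_{y\in Y}\sqrt{\nu(y)}\,F(y)\,b_{g,y}$$
are isometries from $L^2(\nu)$ into $\mathbb R^d$, with mutually orthogonal ranges.

**Step 6: the matrix.** Let $\Pi_j$ be the orthogonal projection onto $\bigoplus_g\iota_gV_j$. For $\lambda>1$, put $K=\lambda^{k+1}$ and
$$M=I+\sum_{j=0}^k(\lambda^{j+1}-\lambda^j)(I-\Pi_j). \tag{4}$$
The projections are nested, so the eigenvalues of $M$ lie in $\{1,\lambda,\dots,K\}$. Both 1 and $K$ occur, so $\operatorname{cond}(M)=K$. Moreover,
$$\|\iota_g1\|_M=1,\qquad \|x\|\le\|x\|_M,\qquad \|x-\Pi_jx\|^2\le\lambda^{-j-1}\|x\|_M^2. \tag{5}$$

Each cell involves constantly many coordinates, and each coordinate is involved in constantly many cells. Hence each $\Pi_j$ is a rational matrix with $O(1)$ nonzeros per row, computable in polynomial time. If $\sqrt\lambda$ is rational, the same holds for $M^{1/2}$ and $M^{-1/2}$, which are linear combinations of $I$ and the $\Pi_j$. These will be our data matrices.

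## 4 Hardness analysis

### 4.1 Satisfiable formulas

**Lemma 2.** *If the formula is satisfiable, some balanced partition into $c$ sets has $1/\lambda\le\mu'\le\sigma'\le\lambda$, both for $M$ and for $M^{-1}$.*

*Proof.* Take a labeling of value 1. Send the group of $(v,t)$ to node $t(\ell_v)$, and the group of $(u,t)$ to node $t(\ell_u)$. Entries are uniform under the site weights, so the partition is balanced.

Let $W$ multiply the coordinates of node $l$ by a sign $s(l)$. On the star $Y_v$, it acts as multiplication by the extension of $t\mapsto s(t(\ell_v))$, because $\pi_e\ell_v=\ell_u$. This polynomial has degree at most 1 and equals $s(1)$ at $o$, whatever $v$ is. Thus $W$ maps the range of $\Pi_j$ into that of $\Pi_{j+1}$, which gives
$$W(I-\Pi_{j+1})W\preceq I-\Pi_j.$$
Using also $W(I-\Pi_0)W\preceq I$, we obtain
$$WMW\preceq\lambda I+\lambda\sum_{j=0}^{k-1}(\lambda^{j+1}-\lambda^j)(I-\Pi_j)\preceq\lambda M.$$
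Now apply Lemma 1(ii). ∎

### 4.2 Bounded polynomials of low degree

The table $t\circ\pi_e$ has many repeated entries, so its law is far from a product law. For most masks, a bounded polynomial cannot detect this.

**Lemma 3.** *If $P:X_v\to[-1,1]$ has degree at most $k$, then for every $p\in[0,1]$,*
$$\mathbf E_e\,|\mathbf E_pP^e-\mathbf E_pP|\le C(c,k)\,2^{rk}\,r/\sqrt R .$$

We also need a product-space form of the theorem of Dinur et al. (2007).

**Lemma 4.** *Let $P:X_v\to[-1,1]$ have degree at most $k$, let $p\in\mathcal I$, and let $\beta>0$. There is a set $J$ of at most $C(c,k)/\beta^2$ entries such that $Q=\mathbf E_p[P\mid t|_J]$ satisfies $\mathbf E_p(P-Q)^2\le\beta^2$.*

Together, these lemmas show that for a far formula, bounded polynomials are uncorrelated with arbitrary functions on the short questions.

**Lemma 5.** *Let the formula be far, and let $r$ and then $R$ be sufficiently large. For every $p\in\mathcal I$, all functions $z_u:X_u\to[0,1]$, and all polynomials $P_v:X_v\to[-1,1]$ of degree at most $k$,*
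$$\mathbf E_{v,e}\,\big|\mathbf E_p[z_uP_v^e]-\mathbf E_pz_u\cdot\mathbf E_pP_v\big|\le\eta. \tag{6}$$

*Proof.* Let $\beta=\eta/5$. Lemma 4 gives sets $J_v$ of size at most $m=C(c,k)/\beta^2$ and polynomials $Q_v$. Each $Q_v$ has degree at most $k$, is bounded by 1, and has the same mean as $P_v$. Apply Lemma 3 to $Q_v$, and with degree $2k$ to $(P_v-Q_v)^2/4$. For large $R$ this gives
$$\mathbf E_e\mathbf E_p|P_v^e-Q_v^e|\le2\beta,\qquad \mathbf E_e|\mathbf E_pQ_v^e-\mathbf E_pP_v|\le\beta.$$
The left side of (6) is therefore at most $3\beta+\mathbf E_{v,e}|\operatorname{Cov}_p(z_u,Q_v^e)|$.

Call $J\subseteq\mathcal L'$ *heavy* for $u$ if $|J|\le m$ and $\mathbf E_p[z_u\mid t|_J]$ has variance greater than $\beta^2$. Centered functions of disjoint sets of entries are orthogonal. By Bessel's inequality, a disjoint family of heavy sets has at most $\beta^{-2}$ members. The union $J_u$ of a maximal such family has size at most $m/\beta^2$ and meets every heavy set.

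The function $Q_v^e$ depends only on the entries in $\pi_eJ_v$. If this set misses $J_u$, it is not heavy, and the covariance is at most $\beta$ in absolute value. Choose labels uniformly from $J_v$ and $J_u$, and arbitrarily if these are empty. Then (2) gives
$$\mathbf{Prob}(\pi_eJ_v\cap J_u\ne\emptyset)\le\alpha^rm^2/\beta^2.$$
Since $m$ does not depend on $r$, this is at most $\beta$ for large $r$. The covariances are bounded by 1, so the total is at most $5\beta$. ∎

### 4.3 Far formulas and partitions

The *density* of a set $Z\subseteq[d]$ is the function $z(q)=|Z\cap G_q|/|G_q|$ on sites. We also regard it as a function on slots. A cell $g$ is *clean* for $Z$ if
$$\|\Pi I_Z\iota_gF-\iota_g(zF)\|\le\eta\|F\|_\nu\quad\text{for all }F\in L^2(\nu). \tag{7}$$

**Lemma 6.** *Given $N$ sets, a walk and $\nu\in\mathcal N$, some copy of the corresponding cell is clean for all $N$ sets.*

*Proof.* Fix a set $Z$ and a site $q$. For $(g,y)$ over $q$, consider the vector $\Pi I_Zb_{g,y}-z(q)b_{g,y}$. Its coefficients are the averages of $1_Z\zeta_{g,y}\zeta_{g',y'}$ over $G_q$, where $(g',y')$ runs over the other pairs above $q$. Products of two distinct signs are orthonormal. By Bessel's inequality, the squared norms of these vectors sum to at most 2 over all $(g,y)$ above $q$.

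All copies of the cell use the same sites, of which there are at most $|Y|$. Summed over the copies and the $N$ sets, the squared Hilbert–Schmidt norms of the operators in (7) are thus at most $2N|Y|$. Some copy contributes at most $\eta^2$. ∎

**Lemma 7.** *Let the formula be far and $r$ sufficiently large. If $d/4\le|S|\le3d/4$, then some cell $g$ satisfies $\|I_S\iota_g1\|_M^2\ge K/40$.*

*Proof.* Suppose not. By (5), $\|(I-\Pi_k)I_S\iota_g1\|\le40^{-1/2}$ for every cell. Let $z$ be the density of $S$, and let $\hat z\in\{0,1\}$ be its rounding.

*Uniform approximation.* Fix a walk. For $\nu\in\mathcal N$, take a cell $g$ that is clean for $S$, and let $F$ be the projection of $z$ onto $V_k$ in $L^2(\nu)$. Then $\|F\|_\nu\le1$, and (7) gives
$$\|I_S\iota_g1-\iota_gF\|\le40^{-1/2}+\eta.$$
Put $\psi_F=z(1-F)^2+(1-z)F^2$. Expanding the square and using (7) again yields
$$\int\psi_F\,d\nu\le(40^{-1/2}+\eta)^2+3\eta\le\tfrac1{36}.$$
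By the choice of $\mathcal N$, every probability measure on $Y$ admits some $F\in V_k$ for which the integral of $\psi_F$ is at most $1/18$. Since $\psi_F$ is convex in $F$, the minimax theorem gives one $F\in V_k$ with $\psi_F\le1/18$ at every slot. We have $\psi_F\ge\frac12(F-\hat z)^2$ and $\psi_F\ge z(1-z)\ge\frac12|z-\hat z|$. Hence, at every slot,
$$|F-\hat z|\le\tfrac13,\qquad |z-\hat z|\le\tfrac19. \tag{8}$$

*Consequences.* Since (8) holds for every walk, we obtain three facts.

- $\hat z(u(v,e),t)=\hat z(v,t\circ\pi_e)$ for all $v,e,t$.
- $\hat z(v,o)$ does not depend on $v$, by (3) and the connectivity of the graph.
- $\hat z(v,\cdot)$ depends on at most $m=m(c,k)$ entries.

For the third fact, encode each entry by $\lceil\log_2c\rceil$ bits. A Boolean function within $1/3$ of a polynomial of degree $j$ has a decision tree of depth $O(j^8)$ (Nisan and Szegedy, 1994), and so depends on $2^{O(j^8)}$ bits.

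*Decoding.* Replacing $z$ by $1-z$ if necessary, assume $\hat z(v,o)=0$. Then $\hat z(u,o)=0$ for all $u$ as well. The sites with $\hat z=1$ have weight at least $\frac14-\frac19$, and those of long questions have total weight at most $\frac1{36}$. So $\hat z(u,\cdot)$ is nonconstant for at least $1/9$ of the short questions.

Label each such $u$ by an entry $\ell_u$ on which $\hat z(u,\cdot)$ depends. Whenever $u=u(v,e)$, the first fact shows that $\hat z(v,\cdot)$ depends on an entry in $\pi_e^{-1}(\ell_u)$. Label each $v$ by a random entry on which $\hat z(v,\cdot)$ depends, if there is one. The expected value is at least $1/(9m)$, which contradicts (2) for large $r$. ∎

### 4.4 Far formulas and overlapping layouts

When the sets overlap, a vector can be divided among the nodes in many ways, and the Boolean argument no longer applies. We use analytic continuation instead. Put $b_0=\delta/(16c)$ and $C_0=256\sqrt{6N}/\delta^2$.

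**Lemma 8.** *Let $\gamma_k$ be the supremum of $\varphi(0)^2$ over real polynomials $\varphi$ of degree at most $k$ with the following properties.*

(a) *For each $j$, the $j$-th coefficient of $\varphi$ in the orthonormal Legendre basis of $L^2[0,1]$ is at most $C_0\lambda^{-j/2}$ in absolute value.*

(b) *$|\varphi|\le C_0K^{-1/2}$ on a subset of $[0,1]$ of measure at least $b_0$.*

*Then $\gamma_k\le C_0^2(4/b_0)^{2k}/K$. Moreover, $\gamma_k\to0$ as $k\to\infty$, for every fixed $\lambda>1$.*

**Lemma 9.** *Let the formula be far, let $\eta\le\delta/(9\sqrt K)$, and let $r,R$ be as in Lemma 5. For any $S_1,\dots,S_N$ of size at most $(1-\delta)d$, some functional satisfies the hypothesis of Lemma 1(iv) with $\gamma=\gamma_k$.*

*Proof. Choice of a walk.* Let $Z_l=[d]\setminus S_l$. Fix $l$, let $z$ be the density of $Z_l$, and write $z_u=z(u,\cdot)$. Define
$$h_v(p)=\mathbf E_e\mathbf E_pz_u,\qquad \Delta_{v,p}(P)=\mathbf E_e\mathbf E_p[z_uP^e]-h_v(p)\,\mathbf E_pP.$$
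Let $\|\Delta_{v,p}\|$ be the norm of this functional on the polynomials of degree at most $k$, equipped with the supremum norm.

The sites of long questions have weight $\delta/2$, so $\mathbf E_v\operatorname{av}h_v\ge\delta/2$. Lemma 5, applied to maximizing polynomials, gives $\mathbf E_v\operatorname{av}\|\Delta_{v,p}\|\le\eta$. By Markov's inequality, the set $U_l$ of questions $v$ with
$$\operatorname{av}h_v\ge\delta/4,\qquad \operatorname{av}\|\Delta_{v,p}\|\le8\eta/\delta \tag{9}$$
has density at least $\delta/4-\delta/8=\delta/8$.

There is a walk with $v_l\in U_l$ for all $l$. Indeed, suppose the vertices reachable in this way at step $l$ have density at least $\delta/16$. Their non-neighbors then have density below $\delta/16$, so the same bound holds at step $l+1$.

*Choice of a cell.* By the Hahn–Banach theorem, $\Delta_{v_l,p}$ is integration against a signed measure on $X_{v_l}$ of total variation $\|\Delta_{v_l,p}\|$. This measure solves a finite linear program and can be chosen measurably in $p$. Averaging its absolute value over $p$ and normalizing gives a probability measure $\rho_l$ with
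$$\operatorname{av}|\Delta_{v_l,p}(P)|\le\frac{8\eta}\delta\int|P|\,d\rho_l \tag{10}$$
for all $P$ of degree at most $k$.

On the $l$-th star, consider three probability measures: $\rho_l$, the mixture $\int_0^1D_p\,dp$ on $X_{v_l}$, and the law of the slot $(e,t)$ with $e$ uniform and $t\sim\bar D$. Choose $\nu\in\mathcal N$ so that each of these $3N$ measures is at most $6N\nu$. Then choose a copy $g$ that is clean for $Z_1,\dots,Z_N$.

For $x\in\mathbb R^d$, let $F_j=\iota_g^*\Pi_jx\in V_j$. Define $a(x)$ to be the common value (3) of $F_k$ at $o$. Since $a(\iota_g1)=1=\|\iota_g1\|_M$, the norm of $a$ is at least 1.

Now let $x$ be supported in $S_l$, with $\|x\|_M=1$. Let $P$ be the polynomial representing $F_k$ on the $l$-th star, and put $\varphi(p)=\mathbf E_pP$. Then $a(x)=\varphi(0)$, so it suffices to verify (a) and (b).

*Property (a).* By (5), $\|F_k\|_\nu\le1$ and $\|F_k-F_{j-1}\|_\nu^2\le\lambda^{-j}$ for $1\le j\le k$. Jensen's inequality and the choice of $\nu$ show that $\|\varphi\|_{L^2[0,1]}^2\le6N$. They also show that the squared distance from $\varphi$ to the polynomials of degree below $j$ is at most $6N\lambda^{-j}$. This implies (a).

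*Property (b).* Let $\|F\|_\nu=1$. Since $x$ vanishes on $Z_l$,
$$0=\langle\Pi_kx,\Pi I_{Z_l}\iota_gF\rangle+\langle x-\Pi_kx,I_{Z_l}\iota_gF\rangle.$$
By (7), the first term is within $\eta$ of $\langle zF_k,F\rangle_\nu$. By (5), the second is at most $K^{-1/2}$ in absolute value. Hence $\|zF_k\|_\nu\le K^{-1/2}+\eta$. Writing $h=h_{v_l}$ and using (10), we get
$$\operatorname{av}(h|\varphi|)\le\operatorname{av}\mathbf E_e\mathbf E_p|z_uP^e|+\operatorname{av}|\Delta_{v_l,p}(P)|\le\sqrt{6N}\Big(K^{-1/2}+\eta+\frac{8\eta}\delta\Big)\le2\sqrt{6N/K}.$$
By (9), $h\ge\delta/8$ on at least a $\delta/8$ fraction of $\mathcal I$. By Markov's inequality, $h|\varphi|\le(32/\delta)\sqrt{6N/K}$ outside a $\delta/16$ fraction. Both hold on a set of measure at least $\delta/(16c)$, and there $|\varphi|\le C_0K^{-1/2}$. ∎

### 4.5 Inapproximability of the best partition

In both theorems, the input is a square rational matrix $A$ with $O(1)$ nonzeros per row and column, and all quantities refer to $A^TA$.

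**Theorem 10 (partitions).** *Fix $c\ge2$ and $\epsilon,\delta\in(0,1)$. There are arbitrarily large constants $K$ for which it is NP-hard to distinguish the following cases, given that $\operatorname{cond}(A^TA)=K$.*

- **Yes:** *Some balanced partition into $c$ sets has $1-\epsilon\le\mu'\le\sigma'\le1+\epsilon$.*
- **No:** *Every partition into $c$ sets of size at least $\delta d$ has $\sigma'\ge c-\epsilon$. Also, every partition into any number of sets of size at most $3d/4$ has $\kappa\ge\kappa^\circ\ge K/40$.*

*Proof.* We may decrease $\delta$ to a rational number at most $1/18$. Let $N=c$, and let $\lambda\in(1,1+\epsilon]$ be a rational square. By Lemma 8, $c\gamma_k\le\epsilon$ for all large $k$. Choose such a $k$, then $\eta,r,R$ as Lemmas 7 and 9 require, and output $A=M^{-1/2}$.

Lemma 2 handles satisfiable formulas. For a far formula, apply Lemma 9 and Lemma 1(iv) to the complements of the $c$ sets. This gives $\sigma'\ge c-\epsilon$. If all sets have size at most $3d/4$, some union of them has size in $[d/4,3d/4]$. Lemma 7 and Lemma 1(iii) then give $\kappa^\circ\ge K/40$. ∎

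**Theorem 11 (replication).** *Fix $c,N\ge2$ and $\epsilon,\delta\in(0,1)$. It is NP-hard to distinguish the Yes case of Theorem 10 from the following case.*

- **No:** *Every layout of $N$ sets of size at most $(1-\delta)d$ has $\mu'\le\epsilon$, and hence $\kappa^\circ\ge1/\epsilon$.*

*Proof.* Choose the parameters as above, with the given $N$ and with $N\gamma_k\le\epsilon$. Output $A=M^{1/2}$ and apply Lemmas 2, 9 and 1. ∎

Let $\sigma'_*$ and $\kappa_*$ be the minima of $\sigma'$ and $\kappa$ over balanced partitions into $c$ sets.

**Corollary 12.** *Fix $c,N\ge2$, $\epsilon,\delta\in(0,1)$, an integer $j\ge1$, and a nondecreasing function $\Psi$. Unless P = NP, no polynomial-time algorithm always finds*

(i) *a partition into $c$ sets of size at least $\delta d$ with $\sigma'\le(c-\epsilon)\sigma'_*$; or*

(ii) *a partition into sets of size at most $3d/4$ with $\kappa\le2^d\kappa_*^{\,j}$; or*

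(iii) *a layout of $N$ sets of size at most $(1-\delta)d$ with $\kappa^\circ\le\Psi(\kappa_*)\operatorname{cond}(A^TA)^{1-\epsilon}$.*

*Proof.* The eigenvalues (1) of a given layout can be approximated in polynomial time. It therefore suffices to show that they separate the outputs on satisfiable and far formulas.

Part (i) follows from Theorem 10 with a smaller $\epsilon$.

For (ii), note that Lemmas 2 and 7 hold with parameters independent of $\lambda$. Take $k=2j$ and $\lambda=4^d$. A satisfiable formula gives an output with $\kappa\le2^d\lambda^{2j}$, and a far one gives $\kappa\ge4^d\lambda^{2j}/40$.

For (iii), fix a rational square $\lambda$ with $(4/b_0)^2\le\lambda^{\epsilon/2}$, and use $A=M^{1/2}$. A satisfiable formula gives an output with $1/\mu'\le\Psi(\lambda^2)K^{1-\epsilon}$. By Lemmas 8 and 9, a far one gives $1/\mu'\ge K^{1-\epsilon/2}/(NC_0^2)$. These bounds are separated for large $k$. ∎

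## 5 Discussion

### 5.1 Insights into the bounds

**Tightness.** Each bound in the table is matched by a guarantee that requires no inspection of the data.

| Objective | Always available | NP-hard to beat |
|---|---|---|
| $\sigma'$ of a partition | $c$ | $c-\epsilon$, even if $\kappa_*\le1+\epsilon$ |
| $\kappa^\circ$ of a partition | $\operatorname{cond}(A^TA)$ | $\operatorname{cond}(A^TA)/40$, even if $\kappa_*\le1+\epsilon$ |
| $\kappa^\circ$ with overlap | $\operatorname{cond}(A^TA)$ | $\Psi(\kappa_*)\operatorname{cond}(A^TA)^{1-\epsilon}$ |

**The effect on rounds.** In the Yes case, one undamped round multiplies $\|x-x_*\|_M$ by at most $\epsilon$. In the No case of Theorem 11, every admissible layout has a unit error vector that each map $I-T_{S_l}$ moves by at most $\sqrt\epsilon$. These maps are nonexpansive. Halving that error therefore takes at least $1/(2\sqrt\epsilon)$ successive local solves, in any order.

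**Proxies.** Theorem 10 applies to every polynomial-time partitioner, whatever objective it uses internally. This includes efficient heuristics based on edge cuts, on feature correlations, or on the sparsity measure $\omega'$ proposed for Hydra.

**Scope.** The results are worst-case, and the constants in the reduction are very large. They concern the spectral quality of layouts and are not communication lower bounds for arbitrary protocols. For Hydra itself, with at least two updates per node, $\sigma'$ changes the stepsize by at most a factor of two (Richtárik and Takáč, 2013, Lemma 2). The unbounded gaps arise when nodes solve their local problems accurately.

### 5.2 Comparison with other results

**Spectral objectives vs cuts.** Andreev and Räcke (2006) showed that exactly balanced graph partitioning is inapproximable when the number of parts is part of the input. That obstruction comes from bin packing and disappears once imbalance is allowed. Ours holds for two parts, with imbalance and with overlap.

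**Choosing blocks vs choosing weights.** For a given partition, block Jacobi is within a factor $c$ of the best block diagonal preconditioner (Demmel, 2023). Near-optimal diagonal preconditioners can also be computed efficiently (Jambulapati et al., 2023). Theorem 10 shows that such guarantees cannot extend to the choice of the blocks.

**Other spectral selection problems.** Hardness is known for Weaver's discrepancy problem (Spielman and Zhang, 2022) and for experimental design under partition constraints (Bansal and Xu, 2026). Those objectives concern sums of outer products of the columns, whereas (1) concerns the angles between their spans.

**Origin of the tools.** The game is the smooth repetition of Khot (2002), and the tables form the long code of Bellare et al. (1998). The decoding in Lemma 7 follows Austrin et al. (2017). Lemma 3 rests on a covering property of the kind used by Khot et al. (2017), and plays a role similar to richness in Braverman et al. (2021), without requiring a conjecture. The proof of Lemma 4 uses a bound on $L^1$ influences (Bačkurs and Bavarian, 2014; Filmus et al., 2016). Lemma 6 adapts an argument for lacunary series (Zygmund, 1959).

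## 6 Extensions

The bound on $\kappa^\circ$ in Theorem 10 extends to many small nodes. Take a direct sum of polynomially many copies of an instance, and let $s$ be the size of its planted blocks. The Yes case is preserved. In the No case, a partition with sets of size at most $3cs/4$ induces an admissible partition of each copy, so $\kappa^\circ\ge K/40$. As $c$ is arbitrary, no constant increase in memory per node helps.

Theorem 11 requires a fixed number of sets. We leave open the case of an unbounded number, which includes repartitioning in every round (Mendler-Dünner and Lucchi, 2020).

## A Proof of Lemma 1

(i) The bounds on $\sigma'$ hold because the $T_{S_l}$ are orthogonal projections in one inner product, not all zero. Write $T_S=M_S^+M$, where $M_S^+$ is the pseudoinverse of $I_SMI_S$. The choices $H=\sum_lM_{S_l}^+$ and $H=I$ give the upper bounds on $\kappa^\circ$.

For the lower bound, scale $H$ so that $\lambda_{\max}(HM)=1$. Then $H_l^{1/2}MH_l^{1/2}\preceq I$. As $H_l$ is supported on $S_l\times S_l$, this means $H_l\preceq M_{S_l}^+$. Hence $\lambda_{\min}(HM)\le\mu'$.

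(ii) Conjugating the hypothesis by $W$ gives $M/\lambda\preceq WMW\preceq\lambda M$. Inversion gives the same relations for $M^{-1}$. Averaging over independent uniform signs turns the middle term into the block diagonal part.

(iii) If $H$ is block diagonal and $H^{-1}\preceq M\preceq\chi H^{-1}$, then
$$I_SMI_S\preceq\chi I_SH^{-1}I_S\preceq\chi H^{-1}\preceq\chi M,$$
so $\chi\ge\theta$. The hypothesis says that $\|M^{1/2}I_SM^{-1/2}\|^2\ge\theta$. Transposing gives the hypothesis for $M^{-1}$.

(iv) Identify $a$ with a vector, so that its norm is $\|a\|_{M^{-1}}$. The hypothesis reads $a^TM_{S_l}^+a\le\gamma\le\gamma\,a^TM^{-1}a$. Summing over $l$ gives $\mu'\le N\gamma$.

Next, extend the restriction of $a$ to vectors supported in $S_l$ to a functional $a_l$ of norm at most $\sqrt\gamma$. The vector $a-a_l$ is supported in $[d]\setminus S_l$. Hence the $M^{-1}$-orthogonal projection of $a$ onto that coordinate subspace has squared norm at least $(1-\gamma)\|a\|_{M^{-1}}^2$. Sum over $l$. ∎

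## B Proof of Lemma 3

Throughout, $C$ denotes constants depending only on $c$ and $k$.

*Multilinear forms.* Encode a table by the array $\theta_{i,a}=1[t(i)=a]$, where $i\in\mathcal L_v$ and $2\le a\le c$. Write $P$ as a polynomial $\tilde P(\theta)$ of degree at most $k$ in which no monomial contains two variables with the same $i$. On the box $0\le\theta_{i,a}\le1/c$, the value of $\tilde P$ is a mean of $P$ under a product distribution, so $|\tilde P|\le1$ there.

Interpolation along rays bounds each homogeneous part $\tilde P_j$ on the box by $C$. Its symmetric multilinear form is
$$\Lambda_j(\theta^1,\dots,\theta^j)=\frac1{j!}\sum_{U\subseteq[j]}(-1)^{j-|U|}\tilde P_j\Big(\sum_{m\in U}\theta^m\Big).$$
Rescaling and splitting the arguments into positive and negative parts gives
$$|\Lambda_j(\theta^1,\dots,\theta^j)|\le C\quad\text{when all entries lie in }[-1,1]. \tag{11}$$

*Moments.* The mean $\mathbf E_pP^e$ is the sum of the coefficients of the forms $\Lambda_j$, weighted by the probabilities
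$$\mathbf{Prob}\big(t(\pi_ei_1)=a_1,\dots,t(\pi_ei_j)=a_j\big).$$
For fixed $a_1,\dots,a_j$, this probability depends only on which of the $\pi_ei_m$ coincide. By Möbius inversion, it is a linear combination, over partitions $\mathcal Q$ of $[j]$, of the indicators
$$1[\,m\mapsto\pi_ei_m\text{ is constant on each class of }\mathcal Q\,].$$
The coefficients are bounded by $C$ and do not depend on $e$ or on the $i_m$.

Let $\mathcal W_e\subseteq\mathcal L$ be the subspace of vectors vanishing on the deleted bits. Then
$$1[\pi_ei=\pi_ei']=\mathbf E_{\xi\in\mathcal W_e}(-1)^{\xi\cdot i}(-1)^{\xi\cdot i'}.$$
Each indicator above is a product of fewer than $k$ such equalities. It is therefore the average, over $\boldsymbol\xi\in\mathcal W_e^k$, of a product $\prod_ms_m^{\boldsymbol\xi}(i_m)$ of sign functions that do not depend on $e$. Substituting and using (11), we obtain one function $\Phi:\mathcal L^k\to[-C,C]$ with
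$$\mathbf E_pP^e=\mathbf E_{\boldsymbol\xi\in\mathcal W_e^k}\Phi(\boldsymbol\xi)\quad\text{for all }e.$$
The same calculation with $\pi_e$ replaced by the identity gives $\mathbf E_pP=\mathbf E_{\boldsymbol\xi\in\mathcal L^k}\Phi(\boldsymbol\xi)$.

*Covering.* Let $f_e$ be the density of the uniform law on $\mathcal W_e^k$ relative to that on $\mathcal L^k$. Then $\|f_e\|_2^2=2^{2rk}$. If two masks select disjoint positions, their densities are independent. Two random masks share a position with probability at most $r^2/R$. Hence, for any signs $s_e$,
$$\|\mathbf E_e\,s_e(f_e-1)\|_2^2\le2^{2rk}r^2/R.$$
Take $s_e$ to be the sign of $\langle f_e-1,\Phi\rangle$ and apply the Cauchy–Schwarz inequality. ∎

## C Proof of Lemma 4

For tables $t,t'$, let $\partial_i$ be the change in $P(t)$ when the entry $t(i)$ is replaced by $t'(i)$. Make all replacements with $\partial_i>0$ independently, each with probability $\theta$. The expected value of $P$ is a polynomial in $\theta$ of degree at most $k$, bounded by 1 on $[0,1]$. Its derivative at 0 is the sum of the positive $\partial_i$. By Markov's polynomial inequality (Borwein and Erdélyi, 1995), this is at most $2k^2$. Treating the negative terms in the same way gives $\sum_i|\partial_i|\le4k^2$.

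Now draw $t,t'$ independently from $D_p$. Each $\partial_i$ has degree at most $k$ in independent variables whose atoms have probability at least $1/(2c)$. Hypercontractivity gives $\|\partial_i\|_2\le C(c,k)\|\partial_i\|_1$ (O'Donnell, 2014, Chapter 10). Thus $\sum_i\|\partial_i\|_2\le C_1$ for some $C_1=C_1(c,k)$.

Let $J=\{i:\|\partial_i\|_2>\beta^2/C_1\}$. Then $|J|\le C_1^2/\beta^2$. The Efron–Stein inequality, applied conditionally on $t|_J$, gives
$$\mathbf E_p(P-Q)^2\le\sum_{i\notin J}\|\partial_i\|_2^2\le\beta^2. \qquad ∎$$

## D Proof of Lemma 8

By the Remez inequality, a polynomial of degree at most $k$ bounded by $\theta$ on a subset of $[0,1]$ of measure $b_0$ is bounded by $(4/b_0)^k\theta$ on $[0,1]$ (Borwein and Erdélyi, 1995). This proves the first claim.

For the second, fix $1<\varrho<\sqrt\lambda$. The $j$-th orthonormal Legendre polynomial is bounded by $\sqrt{2j+1}$ on $[0,1]$. It is hence bounded by $\sqrt{2j+1}\,\varrho^j$ inside the Bernstein ellipse with foci $0,1$ and parameter $\varrho$. The polynomials satisfying (a) are therefore bounded on this complex neighborhood of $[0,1]$, uniformly in $k$.

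Suppose $\gamma_k\not\to0$. By Montel's theorem, some sequence of admissible polynomials with $k\to\infty$ converges uniformly on $[0,1]$ to a function $\varphi$ that is analytic in the ellipse and has $\varphi(0)\ne0$. Since $K\to\infty$, property (b) shows that $\{p\in[0,1]:|\varphi(p)|\le\theta\}$ has measure at least $b_0$ for every $\theta>0$. So $\varphi$ vanishes on a set of positive measure and is identically zero, a contradiction. ∎
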